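# Quasi-equilibria with an expanding set: root-exponential convergence is optimal beyond the contraction threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-equilibrium problems with a strongly monotone Lipschitz operator whose feasible set is a ball of bounded Lipschitz radius $s(x)$. Linear convergence is possible when the Lipschitz constant of $s$ is below an explicit threshold. First, we show that bisection reaches residual $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ evaluations of the data, however large this constant is. Then, we prove that strictly above the threshold no algorithm based on local information converges linearly on all problems: there is a random problem in the plane, with a unique solution, on which the residual after $k$ evaluations almost surely remains above $\exp(-c\sqrt k)$ for large $k$. Finally, we determine the dimension-free complexity above the threshold up to a factor $1+o(1)$ for a class of strongly convex bifunctions, and up to an absolute factor for quasi-variational inequalities with condition number at least 2.

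**Keywords.** Quasi-equilibrium problem, quasi-variational inequality, expanding set, rate of convergence, oracle complexity.

## 1 Introduction

The subject of this paper is the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\text{for all } y\in C(x^*), \tag{QEP}$$

where $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and is convex in $y$, and the sets $C(x)$ are closed and convex. Bigi and Passacantando [1] analyse the fixed point algorithm

$$x^{k+1}=\arg\min\{f(x^k,y)+\alpha\|y-x^k\|^2/2\ :\ y\in C(x^k)\}.$$

They prove linear convergence if $\Lambda(\alpha)+r(\alpha)<1$. Here $r(\alpha)$ is the rate on a fixed feasible set and $\Lambda(\alpha)$ measures how the minimizer reacts to a change of the set. One of their examples is the *expanding set* $C(x)=s(x)K$, which also occurs in problems with gradient constraints [4]. Their Remark 3.1 observes that the smallness of $\Lambda(\alpha)$ can make such a problem trivial.

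For quasi-variational inequalities (QVIs) with a $\mu$-monotone and $L$-Lipschitz operator, Nesterov and Scrimali [9] obtain linear convergence under the weaker condition $\Lambda<\mu/L$. Wachsmuth [10] shows that this constant is sharp for the unique solvability of moving set problems. Recent linearly convergent methods [7, 12] also restrict the motion of the set. These results do not say whether some other algorithm converges linearly on expanding sets when $\Lambda$ is larger.

We answer this question for balls with a bounded radius, under the assumptions of Section 2. They determine a threshold $\Lambda_*$, which equals $\mu/L$ for QVIs.

- For every $\Lambda$, residual $\varepsilon$ can be reached with $O(\ln^2(1/\varepsilon))$ evaluations (Theorem 3.1).
- If $\Lambda>\Lambda_*$, no algorithm using local information improves on the corresponding rate $\exp(-c\sqrt k)$, apart from the value of $c$. This holds already in $\mathbb R^2$, for problems with a unique solution, and for randomized algorithms (Theorem 4.1).
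- If $\Lambda>\Lambda_*$, the leading constant of the dimension-free complexity has an explicit lower bound (Theorem 4.2). Bisection attains it when the convexity modulus $\tau$ exceeds the Lipschitz constant $L$ and no further monotonicity is assumed (Corollary 4.1).

The borderline case $\Lambda=\Lambda_*$ is not settled here.

The known lower bounds for strongly monotone problems on a fixed set have order $(L/\mu)\ln(1/\varepsilon)$ [13], so they allow linear convergence. The bounds for Brouwer fixed points [5] apply to general moving sets but, by Theorem 3.1, not to expanding ones. Nested bisection with $O(\ln^2(1/\varepsilon))$ evaluations is a familiar device, see [6].

The closest lower bound that we know is the one of order $\ln^2N$ for Tarski fixed points on an $N\times N$ grid [2]. We borrow from it the idea of hiding a sign along a curve. Its maps give almost no information on the distance from the curve, whereas here strong monotonicity reveals that distance up to a constant factor, so a different construction is needed. We also use chains of directions that can only be discovered one after another, an idea from [8, 11].

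## 2 Assumptions and the contraction threshold

Let $B$ be the closed Euclidean unit ball and $P_X$ the projection onto $X$. Fix

$$\tau\ge0,\qquad -L\le\nu<L,\qquad \tau+\nu>0,\qquad \Lambda>0 .$$

The class $\mathcal P_n$ consists of the problems (QEP) in $\mathbb R^n$ that satisfy the following assumptions:

**(F)** $f(x,y)=\langle F(x),y-x\rangle+\tau(\|y\|^2-\|x\|^2)/2$, where $F$ is $L$-Lipschitz and $\nu$-monotone, i.e. $\langle F(x)-F(\tilde x),x-\tilde x\rangle\ge\nu\|x-\tilde x\|^2$ for all $x,\tilde x$;

**(E)** $C(x)=s(x)B$, where $s:\mathbb R^n\to[1,2]$ is $\Lambda$-Lipschitz.

Thus $f(x,\cdot)$ is $\tau$-convex, and conditions (MG), (LG) and (LB) of [1] hold with constants $\nu$, $L$ and $\Lambda$. The problem is equivalent to the QVI with the strongly monotone operator $G=F+\tau I$. Working with such a narrow class only strengthens the lower bounds.

Let $\bar\nu=\max\{\nu,-L^2/\tau\}$, with $\bar\nu=\nu$ if $\tau=0$, and set

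$$\alpha_*=\frac{L^2+\tau\bar\nu}{\tau+\bar\nu},\qquad r_*=\sqrt{\frac{L^2-\bar\nu^2}{\tau^2+2\tau\bar\nu+L^2}},\qquad \Lambda_*=\sqrt{1-r_*^2},\qquad q_*=\frac{L-\nu}{L+\nu+2\tau}.$$

The last three numbers lie in $(0,1)$. The first two are the optimal parameter and rate in [1, Table 1], so Theorem 3.1 of [1] covers the range $\Lambda<1-r_*$. The auxiliary problem on $\sigma B$ with parameter $\alpha_*$ has the solution

$$Y(x,\sigma)=P_{\sigma B}\big(x-G(x)/(\alpha_*+\tau)\big). \tag{1}$$

We measure accuracy by the residual of the fixed point algorithm,

$$\operatorname{res}(x)=\|x-Y(x,s(x))\|.$$

This function is $(2+\Lambda)$-Lipschitz and vanishes exactly at the solutions. Hence a lower bound on the residual also bounds the distance from the solutions.

A *query* at $x$ returns the germ of $(F,s)$ at $x$. In particular, it gives the whole function $f(x,\cdot)$, the whole set $C(x)$ and all the existing derivatives of the data at $x$. An *algorithm* generates points $x^0,x^1,\dots$, where $x^k$ depends measurably on a random seed and on the answers at $x^0,\dots,x^{k-1}$. It may use $n,\tau,\nu,L,\Lambda$ and unlimited computation. Our upper bounds use only the values $F(x)$ and $s(x)$.

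The *dimension-free complexity* $\mathcal N(\varepsilon)$ is the least $k$ such that, for every $n$, some algorithm achieves $\operatorname{res}(x^k)\le\varepsilon$ with probability at least $1/2$ on each problem in $\mathcal P_n$.

Parts b) and c) of the next result adapt the argument of [9] to this setting.

**Proposition 2.1.** *Suppose that (F) and (E) hold.*

*a) $Y$ is $r_*$-Lipschitz in $x$ and $1$-Lipschitz in $\sigma$. The equilibrium problem on $\sigma B$ has a unique solution $x_\sigma$, and*

$$(1-r_*)\|x-x_{s(x)}\|\le\operatorname{res}(x)\le2\|x-x_{s(x)}\|. \tag{2}$$

*b) $\|x_\sigma-x_{\tilde\sigma}\|\le|\sigma-\tilde\sigma|/\Lambda_*$ for all $\sigma,\tilde\sigma>0$.*

*c) If $\Lambda<\Lambda_*$, then $\mathcal N(\varepsilon)=O(\ln(1/\varepsilon))$.*

*Proof.* a) Since $\alpha_*\ge0$ and $\alpha_*\nu=\alpha_*\bar\nu$, the map $I-G/(\alpha_*+\tau)=(\alpha_*I-F)/(\alpha_*+\tau)$ is Lipschitz with constant

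$$\sqrt{\alpha_*^2-2\alpha_*\bar\nu+L^2}\,/(\alpha_*+\tau)=r_*.$$

The claims follow from (1) and the contraction principle.

b) Let $g=G(x_\sigma)$, $\tilde g=G(x_{\tilde\sigma})$ and $h=x_\sigma-x_{\tilde\sigma}$. Optimality gives $\langle g,x_\sigma\rangle=-\sigma\|g\|$, and likewise for $\tilde g$. Therefore,

$$\langle g-\tilde g,h\rangle\le(\tilde\sigma-\sigma)(\|g\|-\|\tilde g\|)\le|\sigma-\tilde\sigma|\,\|g-\tilde g\|.$$

The vector $z=(g-\tilde g)/(\alpha_*+\tau)$ satisfies $\|h-z\|\le r_*\|h\|$. Hence $z\ne0$ if $h\ne0$, and

$$2\langle z,h\rangle\ge\Lambda_*^2\|h\|^2+\|z\|^2\ge2\Lambda_*\|h\|\|z\|.$$

The two estimates give the claim.

c) By b), the map $x\mapsto x_{s(x)}$ is a contraction, and its fixed point $x^*\in2B$ solves (QEP). Starting from $x$, apply $Y(\cdot,s(x))$ $m$ times. The result lies within $(\Lambda/\Lambda_*+2r_*^m)\|x-x^*\|$ of $x^*$, and this factor is less than 1 for a fixed large $m$. □

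## 3 Convergence without a contraction

The upper bound holds well beyond $\mathcal P_n$.

**Assumption (SD):** $C(x)=X(s(x))$, where $s:\mathbb R^n\to[\sigma_0^-,\sigma_0^+]$ is $\Lambda$-Lipschitz. For each $\sigma$ in this interval the equilibrium problem of $f$ on $X(\sigma)$ has a solution $x_\sigma$. Moreover, a map $Y$ is available such that, for some $r\in(0,1)$ and $\Gamma>0$ and all $x,\sigma,\tilde\sigma$,

$$\|Y(x,\sigma)-x_\sigma\|\le r\|x-x_\sigma\|,\qquad \|Y(x,\sigma)-Y(x,\tilde\sigma)\|\le\Gamma|\sigma-\tilde\sigma|.$$

Problems in $\mathcal P_n$ satisfy (SD) with $r=r_*$ and $\Gamma=1$.

More generally, let $X(\sigma)=\sigma K$ with $K\subseteq RB$ compact and convex and $\sigma_0^->0$, and let $Y$ solve the auxiliary problem. Suppose that $f(x,\cdot)$ is $\tau$-convex with an $L_2$-Lipschitz gradient, and that (MG) and (LG) of [1] hold. Then Theorem 3.1 and Proposition 3.1 of [1] give (SD) with $r=r_1(\alpha)$ and $\Gamma=R(|\alpha|+L_2)/(\alpha+\tau)$, whenever $\alpha>-\tau$ and their rate $r_1(\alpha)$ lies in $(0,1)$.

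**Bisection algorithm**

---

0. Choose $x\in\mathbb R^n$ and $\varepsilon\in(0,1/2)$. Set $\varepsilon'=\min\{\varepsilon/2,\ (1-r)\varepsilon/(4\Gamma\Lambda)\}$ and $m=0$.
1. Set $\sigma_m=(\sigma_m^-+\sigma_m^+)/2$. While $\|x-Y(x,\sigma_m)\|>\varepsilon'$, replace $x$ by $Y(x,\sigma_m)$.
2. If $|s(x)-\sigma_m|\le\varepsilon/(2\Gamma)$, then stop.
3. Let $[\sigma_{m+1}^-,\sigma_{m+1}^+]$ be $[\sigma_m,\sigma_m^+]$ if $s(x)>\sigma_m$, and $[\sigma_m^-,\sigma_m]$ otherwise. Increase $m$ by one and return to Step 1.

---

**Theorem 3.1.** *Suppose that (SD) holds. Then (QEP) has a solution, and the bisection algorithm stops at a point with $\|x-Y(x,s(x))\|\le\varepsilon$ after evaluating $Y$ and $s$ at most*

$$\frac{\ln^2(1/\varepsilon)}{2(\ln2)\ln(1/r)}+O(\ln(1/\varepsilon))$$

*times. The hidden constant depends only on $r$, $\Gamma$, $\Lambda$, $\sigma_0^+-\sigma_0^-$ and a bound on the distance of the starting point from $x_{\sigma_0}$.*

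*Proof.* Assumption (SD) gives

$$(1-r)\|x-x_\sigma\|\le\|x-Y(x,\sigma)\|\le2\|x-x_\sigma\|.$$

Taking $x=x_{\tilde\sigma}$ shows that $\sigma\mapsto x_\sigma$ is $\Gamma/(1-r)$-Lipschitz. Hence $h(\sigma)=s(x_\sigma)-\sigma$ is Lipschitz, and $h(\sigma_0^-)\ge0\ge h(\sigma_0^+)$. Any zero of $h$ provides a solution of (QEP).

After Step 1 we have $|s(x)-s(x_{\sigma_m})|\le\varepsilon/(4\Gamma)$. If the algorithm stops, then

$$\|x-Y(x,s(x))\|\le\varepsilon'+\Gamma|s(x)-\sigma_m|\le\varepsilon.$$

Otherwise, $h(\sigma_m)$ has the sign of $s(x)-\sigma_m$ and $|h(\sigma_m)|>\varepsilon/(4\Gamma)$. Thus every interval $[\sigma_m^-,\sigma_m^+]$ contains a zero of $h$, which gives $|h(\sigma_m)|=O(2^{-m})$. So only rounds with $m\le\log_2(1/\varepsilon)+O(1)$ are executed.

Round $m\ge1$ starts within $\varepsilon'/(1-r)+\|x_{\sigma_m}-x_{\sigma_{m-1}}\|=O(2^{-m})$ of $x_{\sigma_m}$. Therefore, each round needs at most

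$$\frac{\ln(1/\varepsilon)-m\ln2}{\ln(1/r)}+O(1)$$

evaluations. Summing over $m$ completes the proof. □

**Remark 3.1.** Run the algorithm successively with $\varepsilon=\exp(-2^j)$, $j=1,2,\dots$. On $\mathcal P_n$, the best residual found with $k$ queries is then at most $\exp(-c'\sqrt k)$ for some $c'>0$ and all large $k$.

## 4 Lower bounds beyond the threshold

When $\Lambda>\Lambda_*$, the function $h$ of the previous proof can be almost zero on a whole interval. We make its sign visible only very close to the curve $\sigma\mapsto x_\sigma$, and give this curve independent random details at every scale.

### 4.1 Reduction to a hidden curve

Let $n\ge2$, write $u=(u_1,u_2,u')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and let $e_1$ be the first coordinate vector. Consider maps $T=(0,T_2,T'):\mathbb R^n\to\mathbb R^n$ and $\phi:\mathbb R^n\to\mathbb R$. The pair $(T,\phi)$ is called *$(q,\eta)$-admissible* with *target* $\theta^*\in[1/4,3/4]$ if the following conditions hold:

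(i) $\|T\|\le\eta$, $|\phi|\le\eta$, the functions $T_2$ and $\phi$ are $\eta$-Lipschitz, and
$$\|T'(u)-T'(\tilde u)\|\le q\|u'-\tilde u'\|+\eta\|u-\tilde u\|\quad\text{for all }u,\tilde u;$$

(ii) there is a continuous curve $\bar u:[0,1]\to\mathbb R^n$ such that $\bar u(\theta)=\theta e_1+T(\bar u(\theta))$ and $\operatorname{sign}\phi(\bar u(\theta))=\operatorname{sign}(\theta^*-\theta)$.

**Lemma 4.1.** *Suppose that $\Lambda>\Lambda_*$ and $0\le q<q_*$. There exist $\eta,\ell,c_0>0$ and a unit vector $e\in\mathbb R^2\times\{0\}$, depending only on $q,\tau,\nu,L,\Lambda$, such that each $(q,\eta)$-admissible pair defines a problem in $\mathcal P_n$ with these properties:*

*a) the answer at $x=e+\ell u$ is determined by $u$ and the germ of $(T,\phi)$ at $u$;*

*b) for every $u$ there is $\theta\in[0,1]$ with $|u_1-\theta|+|\phi(\bar u(\theta))|\le c_0\operatorname{res}(e+\ell u)$;*

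*c) the solution is unique.*

*Proof.* The convex set $\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge\tau+\nu,\ |\zeta-\tau|\le L\}$ has nonempty interior. It contains the point $\tau+\bar\nu+i\sqrt{L^2-\bar\nu^2}$, at which $\operatorname{Re}\zeta/|\zeta|=\Lambda_*$. So it has an interior point $\zeta$ with $\lambda:=\operatorname{Re}\zeta/|\zeta|\in(0,\Lambda)$.

Let $Z$ be the real $2\times2$ matrix of multiplication by $\zeta$, and put

$$\beta=\tau+(L+\nu)/2,\qquad M=\operatorname{diag}(Z,\beta I_{n-2}),\qquad e=Me_1/|\zeta|.$$

Then $\langle e,e_1\rangle=\lambda$, $\ \beta-\tau+\beta q_*=L$ and $\beta-\tau-\beta q_*=\nu$. The number

$$\xi=\min\{\operatorname{Re}\zeta-\tau-\nu,\ L-|\zeta-\tau|,\ \beta(q_*-q),\ \Lambda-\lambda\}$$

is positive. Choose $\eta,\ell>0$ such that

$$(|\zeta|+\beta)\eta+3|\zeta|\ell\le\xi,\qquad 3\eta+4\ell\le\min\{\xi,\lambda/4\}. \tag{3}$$

The function $\omega(z)=\|e+z\|-1-\langle e,z\rangle$ satisfies $\|\nabla\omega(z)\|\le2\|z\|$ and $0\le\omega(z)\le\|z\|^2$ when $\|z\|<1$. For $x=e+\ell u$ define

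$$G(x)=\ell M\big(u-e_1-T(u)\big)-\ell^2|\zeta|\big(1-P_{[0,1]}(u_1)\big)P_{2B}(u), \tag{4}$$

$$s(x)=1+\ell\big[\lambda P_{[1/4,3/4]}(u_1)+\langle e,T(u)\rangle+\phi(u)\big]+\omega\big(\ell P_{2B}(u)\big), \tag{5}$$

and $F=G-\tau I$. Property a) is clear.

*The problem belongs to $\mathcal P_n$.* Let $h=x-\tilde x$. By (i), the vector $\ell(T'(u)-T'(\tilde u))$ is the sum of a vector $z$ with $\|z\|\le q\|h'\|$ and a vector of norm at most $\eta\|h\|$. The last term of (4) is $3|\zeta|\ell$-Lipschitz in $x$. By (3), $F(x)-F(\tilde x)$ therefore lies within $\xi\|h\|$ of

$$\big((Z-\tau I)(h_1,h_2),\ (\beta-\tau)h'-\beta z\big).$$

This vector has norm at most $(L-\xi)\|h\|$, and its scalar product with $h$ is at least $(\nu+\xi)\|h\|^2$. Hence (F) holds.

The function $s$ is Lipschitz with constant $\lambda+2\eta+4\ell\le\Lambda$, and

$$1\le1+\ell(\lambda/4-2\eta)\le s(x)\le1+\ell(3\lambda/4+2\eta+4\ell)\le2. \tag{6}$$

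Hence (E) holds.

*The solutions on fixed balls.* Let $\bar x(\theta)=e+\ell\bar u(\theta)$. Since $\|\bar u(\theta)\|\le2$, condition (ii) and (4) give

$$G(\bar x(\theta))=-\ell|\zeta|(1-\theta)\,\bar x(\theta).$$

So $\bar x(\theta)=x_\sigma$ for $\sigma=\|\bar x(\theta)\|$. By the definition of $\omega$,

$$\|\bar x(\theta)\|=1+\ell\big[\lambda\theta+\langle e,T(\bar u(\theta))\rangle\big]+\omega(\ell\bar u(\theta)). \tag{7}$$

Subtracting (7) from (5), we get

$$s(\bar x(\theta))-\|\bar x(\theta)\|=\ell\big[\lambda(P_{[1/4,3/4]}(\theta)-\theta)+\phi(\bar u(\theta))\big]. \tag{8}$$

The two terms in brackets never have opposite signs.

*The residual.* By (3), (6) and (7), every value of $s$ lies between $\|\bar x(0)\|$ and $\|\bar x(1)\|$. Given $x=e+\ell u$, we can thus choose $\theta$ with $\|\bar x(\theta)\|=s(x)$. Then (2) yields

$$\ell|u_1-\theta|\le\|x-\bar x(\theta)\|\le\operatorname{res}(x)/(1-r_*),$$

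while (8) yields

$$\ell|\phi(\bar u(\theta))|\le|s(\bar x(\theta))-s(x)|\le\Lambda\|x-\bar x(\theta)\|.$$

This proves b) with $c_0=(1+\Lambda)/(\ell(1-r_*))$. If $\operatorname{res}(x)=0$, the same estimates force $x=\bar x(\theta^*)$. This point is a solution by (8), which proves c). □

### 4.2 A search problem with locks

Both lower bounds rest on the following abstract problem. Fix an integer $N\ge2$, scales $\delta_0\ge\dots\ge\delta_N>0$, a bounded interval $J$ and $p\in(0,1/2]$.

A target $\theta^*$ is uniformly distributed on $J$. There are finitely valued random *keys* $k_{j,i}$, for $0\le j\le N$ and $i\in\mathbb Z$. The target and all the keys are independent. The key $k_{j,i}$ has *level* $j$, and it is *near* $u\in\mathbb R^n$ if $|u_1-i\delta_j|\le\delta_j$.

The answer to a query at $u$ is determined by $u$, $\theta^*$ and the keys near $u$. At each $u$ there are *locks* $0,\dots,N$, each open or closed, and we assume:

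**(K1)** the state of lock $j$ at $u$ is a function of the keys near $u$ of level at most $j$, and, whatever the values of the keys of lower level, the lock is open with probability at most $p$;

**(K2)** for each $j\le N$ there is a function $A_j$ of $u$ and of the keys near $u$ of level at most $j$, which equals the answer whenever the locks $j,\dots,N$ are all closed at $u$;

**(K3)** if $|u_1-\theta^*|>2\delta_N$, the answer depends on $\theta^*$ only through the sign of $u_1-\theta^*$.

A query is a *hit* if $|u_1-\theta^*|\le3\delta_N$.

**Lemma 4.2.** *Suppose that (K1)–(K3) hold, let $1\le Q\le N^3$ be an integer, and put*

$$W=\sum_{j=0}^N W_j,\qquad W_j=\log_2\frac{|J|}{N^8\delta_j}.$$

*For any algorithm, the probability of a hit among the first $Q$ queries is at most*

$$\frac{32}{N}+(1+2p)^Q\Big(\frac23\Big)^{W-Q}+QNp.$$

*The last term can be dropped if a closed lock always forces all later locks to be closed.*

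*Proof.* We may fix the seed, and we extend the algorithm arbitrarily to sequences of answers that cannot occur.

*Step 1: an ideal run.* We define recursively queries $u^1,\dots,u^Q$, with first coordinates $\theta_t$, and depths $d_t$. A level $j\le N$ is *familiar* at time $t$ if some $t'<t$ satisfies $d_{t'}\ge j$ and $|\theta_t-\theta_{t'}|\le2\delta_j$. Since the scales are nonincreasing, the familiar levels are $0,\dots,g_t-1$ for some $g_t\in\{0,\dots,N+1\}$.

At time $t$, reveal the keys near $u^t$ of the familiar levels. Then, for $j=g_t,g_t+1,\dots$, reveal the keys of level $j$ near $u^t$ and test lock $j$. Stop at the first closed lock, call its index $d_t$, and answer with $A_{d_t}$. If no closed lock is found, set $d_t=N+1$, call the query *deep*, and give the true answer.

Given $\theta^*$, the run is determined by the keys revealed so far. A key near $u^t$ of level $j\ge g_t$ has not been revealed before time $t$, since otherwise $j$ would be familiar. Such keys therefore keep their original joint distribution, conditionally on the past.

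By (K1), some lock of index greater than $d_t$ is open at $u^t$ with probability at most $Np$. By (K2), the ideal run then differs from the true one with probability at most $QNp$. Under the additional hypothesis the two runs always coincide. From now on we consider the ideal run.

Again by (K1), the event $d_t-g_t\ge m$ has conditional probability at most $p^m$. Hence the conditional expectation of $(3/2)^{d_t-g_t}$ is at most

$$1+\tfrac13\sum_{m\ge1}(3p/2)^m\le1+2p.$$

Setting $V=\sum_t(d_t-g_t)$, Markov's inequality gives

$$\Pr(V>W-Q)\le(1+2p)^Q(2/3)^{W-Q}. \tag{9}$$

*Step 2: separated deep queries are paid for separately.* Fix a level $j$ and let $\Delta_j=4Q\delta_j$. Going through the deep queries in order, *select* one if its first coordinate is more than $\Delta_j$ away from those of all the queries already selected. Let $M_j$ be the number of selected queries.

Call a pair $(t,j)$ *fresh* if $g_t\le j\le d_t$. There are at most $Q+V$ fresh pairs over all levels. If $d_t\ge j$ and $(t,j)$ is not fresh, then $j$ is familiar, so we can pass to an earlier query of depth at least $j$ whose first coordinate differs by at most $2\delta_j$. Repeating this, we find for every deep query $t$ a fresh pair $(t',j)$ with $|\theta_t-\theta_{t'}|\le2Q\delta_j$. Distinct selected queries lead to distinct fresh pairs. Therefore,

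$$M_0+\dots+M_N\le Q+V. \tag{10}$$

*Step 3: a hit needs many separated deep queries.* Fix all the keys, a level $j$ and an integer $m\ge0$. For each $b\in\{-1,1\}^m$ consider the following variant of the ideal run, which does not involve $\theta^*$.

A deep query is assigned to the first selected query whose first coordinate is within $\Delta_j$ of its own; this may be the query itself. If it is the $i$-th selected query, the answer is the one that (K3) associates with the sign $b_i$. The variant stops if no such answer exists or if more than $m$ queries are selected.

Let $H$ be the set of first coordinates of all the queries in these $2^m$ variants. Then $|H|\le Q2^m$.

Suppose that $\operatorname{dist}(\theta^*,H)>2\Delta_j$ and $M_j\le m$. For $i\le M_j$, let $b_i$ be the sign of $\theta_t-\theta^*$ at the $i$-th selected query of the ideal run, and choose the other signs arbitrarily. By induction, the ideal run coincides with the variant $b$. Indeed, as long as they coincide, all first coordinates belong to $H$. So each deep query is more than $2\delta_N$ away from $\theta^*$, on the same side as the selected query to which it is assigned, and it receives the same answer in both runs.

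In this situation no query is a hit, because $2\Delta_j>3\delta_N$. Since $\theta^*$ is uniform and independent of the keys,

$$\Pr(\text{a hit occurs and }M_j\le m)\le 4\Delta_j\,Q2^m/|J|=16Q^22^m\delta_j/|J|.$$

If $W_j\ge0$, take $m=\lfloor W_j\rfloor$. A hit with $M_j\le W_j$ then has probability at most $16/N^2$. If $W_j<0$, this event is empty.

Outside an event of probability $16(N+1)/N^2\le32/N$, a hit thus implies $M_0+\dots+M_N>W$. Now (9) and (10) complete the proof. □

In both applications the keys are interpolated through the function

$$\chi(t)=\cos(\pi t/2)\quad\text{if }|t|\le1,\qquad\chi(t)=0\quad\text{otherwise}.$$

For every $t$, at most two consecutive numbers $\chi(t-i)$, $i\in\mathbb Z$, are nonzero, and their squares add up to 1. Given amplitudes $a_j>0$, we put

$$v_j(\theta)=a_j\sum_{i\in\mathbb Z}\chi(\theta/\delta_j-i)\,k_{j,i}. \tag{11}$$

The germ of $v_j$ at $u_1$ depends only on the keys of level $j$ near $u$.

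### 4.3 Lower bound in the plane

**Theorem 4.1.** *Suppose that $\Lambda>\Lambda_*$. There exist $c>0$ and a probability distribution on problems in $\mathcal P_2$, each with a unique solution, such that every algorithm almost surely satisfies*

$$\operatorname{res}(x^k)\ge\exp(-c\sqrt k)\qquad\text{for all sufficiently large }k.$$

*In particular, for every algorithm there is a problem in $\mathcal P_2$ on which, almost surely, neither the residuals nor the iterates converge R-linearly to zero and to the solution, respectively.*

*Proof.* Apply Lemma 4.1 with $q=0$ and fix $0<a\le\min\{\eta/12,1/10\}$. For all $j\ge0$ let $\delta_j=2^{-j}$ and $a_j=a^{j+1}$. Let the keys be independent uniform signs, define $v_j$ by (11), and write $u=(\theta,w)$. Put

$$z_j=v_0+\dots+v_j,\qquad\psi_j(u)=P_{[0,1]}\big(2-4|w-z_j(\theta)|/a_j\big),\qquad T_2=v_0+\sum_{j\ge0}\psi_jv_{j+1}.$$

Lock $j$ is open at $u$ if $|w-z_j(\theta)|\le a_j/2$.

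*The map $T$.* We have $|v_j|\le\sqrt2a_j$, and $v_j$ is $3a(2a)^j$-Lipschitz. These Lipschitz constants add up to at most $4a$, so $\psi_j$ is $5/a_j$-Lipschitz. For $l>j$,

$$|z_l-z_j|+a_l/2\le a_j\Big(\frac{\sqrt2a}{1-a}+\frac a2\Big)<\frac{a_j}4. \tag{12}$$

Hence $\psi_j=1$ in a neighbourhood of any point where lock $l$ is open. In particular, a closed lock forces all later locks to be closed, and almost everywhere at most one of the gradients $\nabla\psi_j$ is nonzero.

The partial sums of $T_2$ are therefore Lipschitz with constant $4a+5\sqrt2a\le12a$. The same holds for their uniform limit $T_2$, and $|T_2|\le2a$. By (12), all the $\psi_j$ equal 1 along the curve $\bar u(\theta)=(\theta,\sum_jv_j(\theta))$. So $\bar u(\theta)=\theta e_1+T(\bar u(\theta))$.

*The function $\phi$.* Let $\theta^*$ be uniform on $[1/4,3/4]$ and independent of the keys. Let $I_N$ be the closed dyadic interval of length $2^{-N}$ containing $\theta^*$, which is almost surely unique. Define

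$$\gamma_N(\theta)=P_{[-\delta_N,\delta_N]}\big(P_{I_N}(\theta)-\theta\big),\qquad\phi=\sum_{N\in\{4,16,64,\dots\}}a_N^2\,\psi_N\,\gamma_N.$$

The term of index $N$ is $6a_N$-Lipschitz and bounded by $a_N^2$. Hence $\phi$ is $a$-Lipschitz and bounded by $a$.

Along the curve, every nonzero term has the sign of $\theta^*-\theta$, and some term is nonzero unless $\theta=\theta^*$. Thus $(T,\phi)$ is $(0,\eta)$-admissible. Moreover, for each index $N$ in the sum,

$$|\theta-\theta^*|>2\delta_N\quad\Longrightarrow\quad|\phi(\bar u(\theta))|\ge a_N^2\delta_N\ge a^{3N}. \tag{13}$$

*The search problem.* Fix a power of four $N\ge16$. Condition on $J=I_{N/4}$ and on all the keys of level greater than $N$. Then $\theta^*$ is uniform on $J$, and the functions $\gamma_{N'}$ in the sum with $N'<N$ are fixed. Take the germ of $(T,\phi)$ as the answer to a query. The three assumptions hold for the following reasons.

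- One of the weights in (11) is at least $1/\sqrt2$. Flipping its key moves $z_j(\theta)$ by at least $\sqrt2a_j>a_j$, so lock $j$ cannot be open for both values. This gives (K1) with $p=1/2$.
- If lock $j\le N$ is closed at $u$, all the $\psi_l$ with $l\ge j$ vanish in a common neighbourhood of $u$. The remaining terms of $T_2$ and $\phi$ involve only $J$ and keys of level at most $j$. This gives (K2).
- For $N'\ge N$ we have $\gamma_{N'}(\theta)=\delta_{N'}\operatorname{sign}(\theta^*-\theta)$ on the open set $|\theta-\theta^*|>2\delta_N$. This gives (K3).

Let $Q=N^2/16$. For large $N$,

$$W=(N+1)(N/4-8\log_2N)\ge3Q.$$

By Lemma 4.1 a) and Lemma 4.2, a hit occurs among the first $Q$ queries with probability at most $32/N+(8/9)^Q$. These bounds are summable over the powers of four. By the Borel–Cantelli lemma, almost surely no such hit occurs once $N$ is large enough.

For such an $N$, let $k<N^2/16$ and $x^k=e+\ell u$, so that $|u_1-\theta^*|>3\delta_N$. The number $\theta$ of Lemma 4.1 b) satisfies $|u_1-\theta|\ge\delta_N$ or $|\theta-\theta^*|>2\delta_N$. In both cases, using (13) in the second one, we get $c_0\operatorname{res}(x^k)\ge a^{3N}$.

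Choosing the power of four with $4\sqrt k<N\le16\sqrt k$, we obtain $\operatorname{res}(x^k)\ge a^{48\sqrt k}/c_0$ for all large $k$. The last assertion follows from Fubini's theorem and the Lipschitz continuity of the residual. □

By Remark 3.1, only the value of $c$ in Theorem 4.1 can be improved.

### 4.4 Dimension-free lower bound

**Theorem 4.2.** *Suppose that $\Lambda>\Lambda_*$. Then*

$$\liminf_{\varepsilon\downarrow0}\frac{\mathcal N(\varepsilon)}{\ln^2(1/\varepsilon)}\ \ge\ \frac1{2(\ln2)\ln(1/q_*)}.$$

*Any smaller constant is already forced by problems with a unique solution in dimension $O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$.*

*Proof.* Fix $q\in(0,q_*)$ and $\rho\in(0,1)$, and apply Lemma 4.1. For a small $a\in(0,1)$ and a large integer $N$, put

$$\delta_j=q^j,\qquad a_j=a(\rho q)^j,\qquad D=\Big\lceil\frac{8\ln N}{1-\rho^2}\Big\rceil,\qquad n=2+2D(N+1).$$

Write $u'=(w_0,\dots,w_N)$ with $w_j\in\mathbb R^{2D}$. The key $k_{j,i}\in\mathbb R^{2D}$ has independent uniform entries $\pm1/\sqrt D$ in its first half if $i$ is even, and in its second half if $i$ is odd. Its other entries are zero.

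Consecutive keys are orthonormal. So the map $v_j$ in (11) has constant norm $a_j$ and is $2a\rho^j$-Lipschitz. Let $\theta^*$ be uniform on $J=[1/4,3/4]$ and independent of the keys, and define

$$\psi_j(u)=\max\Big\{0,\ 1-\frac{\|w_j-v_j(u_1)\|}{\rho a_j}\Big\},\qquad T_2=0,\qquad T'=(v_0,\ \psi_0v_1,\ \dots,\ \psi_{N-1}v_N),$$

$$\phi(u)=a\,a_N\,\psi_N(u)\,P_{[-1,1]}\big((\theta^*-u_1)/\delta_N\big).$$

*Admissibility.* The block $\psi_jv_{j+1}$ depends on $u'$ only through $w_j$, with Lipschitz constant $a_{j+1}/(\rho a_j)=q$. Hence $T'$ is $q$-Lipschitz in $u'$. The same block is $4a\rho^j$-Lipschitz in $u_1$, so $T'$ is $6a/(1-\rho)$-Lipschitz in $u_1$.

Furthermore, $\|T\|\le a/(1-\rho)$ and $|\phi|\le a^2$, and $\phi$ is Lipschitz with constant $a(1+2a)/\rho+a^2$. Thus (i) holds for a small $a$ that does not depend on $N$. Condition (ii) holds with $\bar u(\theta)=(\theta,0,v_0(\theta),\dots,v_N(\theta))$, along which all the $\psi_j$ equal 1.

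*The search problem.* The answer is again the germ of $(T,\phi)$. Lock $j$ is open at $u$ if $\|w_j-v_j(u_1)\|\le\rho a_j$. This inequality implies $w_j\ne0$ and

$$\frac{\langle w_j,v_j(u_1)\rangle}{\|w_j\|\,a_j}\ge\sqrt{1-\rho^2}.$$

For fixed $u$, the left-hand side is a combination of independent uniform signs whose squared coefficients add up to at most $1/D$. By Hoeffding's inequality, the lock is open with probability at most $\exp(-D(1-\rho^2)/2)\le N^{-4}$. So (K1) holds with $p=N^{-4}$.

If the locks $j,\dots,N$ are closed, then $\phi$ and the blocks $\psi_lv_{l+1}$ with $l\ge j$ vanish near $u$. This gives (K2), while (K3) follows from the definition of $\phi$.

Here

$$W=\tfrac12N^2\log_2(1/q)+O(N\ln N).$$

Take $Q=\lfloor W\rfloor-N$. Since $Q=O(N^2)$, all three terms in Lemma 4.2 tend to zero as $N\to\infty$, uniformly over the algorithms. If no hit occurs, Lemma 4.1 b) gives, as in the previous proof,

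$$c_0\operatorname{res}(x^k)\ge\min\{\delta_N,\,a\,a_N\}=a^2(\rho q)^N\qquad\text{for all }k<Q.$$

Given a small $\varepsilon$, let $N$ be the largest integer with $a^2(\rho q)^N>c_0\varepsilon$. Then $N=\ln(1/\varepsilon)/\ln(1/(\rho q))+O(1)$. For each algorithm and each $k<Q$, some problem of this family gives $\operatorname{res}(x^k)\le\varepsilon$ with probability less than $1/2$. Therefore,

$$\mathcal N(\varepsilon)\ge Q=(1+o(1))\,\frac{\ln(1/q)}{2(\ln2)\ln^2(1/(\rho q))}\,\ln^2(1/\varepsilon).$$

The dimension is $O(N\ln N)$. Letting $\rho\uparrow1$ and $q\uparrow q_*$ completes the proof. □

### 4.5 Special cases

**(Strongly convex bifunctions)**

Let $\tau>L$ and $\nu=-L$, so that $F$ is an arbitrary $L$-Lipschitz map. Then $\alpha_*=0$ and $r_*=q_*=L/\tau$. Theorems 3.1 and 4.2 give the same constant.

**Corollary 4.1.** *If $\tau>L$, $\nu=-L$ and $\Lambda>\sqrt{1-L^2/\tau^2}$, then*

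$$\mathcal N(\varepsilon)=(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{2(\ln2)\ln(\tau/L)}\qquad\text{as }\varepsilon\downarrow0,$$

*and the bisection algorithm attains this value.*

**(QVI)**

Let $\tau=0$, $\nu=\mu\in(0,L)$ and $\kappa=L/\mu$. Then $\Lambda_*=1/\kappa$ and $q_*=(\kappa-1)/(\kappa+1)$.

**Corollary 4.2.** *For these QVIs, $\mathcal N(\varepsilon)=O(\ln(1/\varepsilon))$ if $\Lambda<\mu/L$. If $\Lambda>\mu/L$, then*

$$\frac{\kappa-1}{4\ln2}\le\liminf_{\varepsilon\downarrow0}\frac{\mathcal N(\varepsilon)}{\ln^2(1/\varepsilon)}\le\limsup_{\varepsilon\downarrow0}\frac{\mathcal N(\varepsilon)}{\ln^2(1/\varepsilon)}\le\frac{2\kappa+3}{\ln2}.$$

*Proof.* The first claim is Proposition 2.1 c). The lower bound follows from Theorem 4.2 and $\ln(1/q_*)\le2/(\kappa-1)$.

For the upper bound, replace the map (1) in the bisection algorithm by the extragradient step [3, Section 12.1]

$$y=P_{\sigma B}\big(x-F(x)/(2L)\big),\qquad x^+=P_{\sigma B}\big(x-F(y)/(2L)\big),$$

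which costs two queries. The optimality conditions of the two projections give

$$\begin{aligned}\|x^+-x_\sigma\|^2&\le\|x-x_\sigma\|^2-\|x-y\|^2-\|y-x^+\|^2+\|x-y\|\|y-x^+\|-\langle F(y),y-x_\sigma\rangle/L\\&\le\|x-x_\sigma\|^2-\tfrac34\|x-y\|^2-\tfrac1\kappa\|y-x_\sigma\|^2\\&\le\Big(1-\frac1{\kappa+4/3}\Big)\|x-x_\sigma\|^2.\end{aligned}$$

Hence (SD) holds with $\Gamma=3/2$ and $\ln(1/r)\ge1/(2\kappa+3)$. The output satisfies $\|x-x_{s(x)}\|\le\varepsilon/(1-r)$, so $\operatorname{res}(x)\le2\varepsilon/(1-r)$ by (2). Rescaling $\varepsilon$ does not affect the leading term in Theorem 3.1. □

**Remark 4.1.** Theorems 4.1 and 4.2 also hold when the balls are replaced by the half-spaces $C(x)=\{y:\langle e,y\rangle\le s(x)\}$. Proposition 2.1 a) is unchanged. In Lemma 4.1, delete the last terms of (4) and (5), and replace $\|\bar x(\theta)\|$ by $\langle e,\bar x(\theta)\rangle$. Then $G(\bar x(\theta))=-\ell|\zeta|(1-\theta)e$, and the rest of the proof applies. This constraint is both a translated set and a single linear inequality with a variable right-hand side. So the obstruction is also present in the other two families of constraints in [1, Section 3.1].

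**Remark 4.2.** The problems constructed above have Lipschitz data, as the assumptions of [1] allow. The lower bounds make no claim about classes with uniform bounds on higher derivatives of $F$ and $s$.
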